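# A deterministic covering-packing duality between source coding and channel coding with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a causal channel with noiseless feedback, known only through the distortion between its input and its output. Zero-error coding for this channel (a packing problem) is compared with lossy source coding (a covering problem). Alphabets are finite and codes are deterministic.

For every finite-valued additive distortion function under which each input letter has a zero-distortion output, a single-letter formula is proved for the *fixed-slope* packing problem. In this problem, messages have arbitrary priors and one code serves all block-lengths. The formula decides exactly when packing and covering agree at a fixed slope.

At a fixed distortion level, the two rates are shown to agree for all small levels, provided that some two input letters have no common zero-distortion output. For every metric, the level at which the packing rate vanishes is determined. For the uniform $X$ source, with codewords of exact type, the two rates agree for every permutation-invariant distortion function whose balls lie in sufficiently small Hamming balls. The whole packing rate curve is obtained only for a subclass of distortion functions.

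## 1. Introduction

Consider a channel about which one fact is known: it never distorts its input by more than $D$ per letter.

In detail, the input alphabet $\mathcal X$ and the output alphabet $\mathcal Y$ are finite. The channel answers each input letter with an output letter, which the transmitter sees before choosing the next input. The answers are arbitrary, subject to $d^n(x^n,y^n)\le nD$.

Two problems belong to this description:

- *Covering problem:* find the least number of balls of radius $nD$, centred at output sequences, which cover the input sequences. Its exponent is $R(D)$.
- *Packing problem:* find the largest number of messages which a deterministic code can send without any error. Its exponent is $C(D)$.

Agarwal and Mitter [1] proved a duality between randomized versions of these problems, without feedback, and left open how to make it precise for deterministic ones. Without feedback the two exponents need not agree: for binary Hamming distortion, the Elias–Bassalygo bound separates them at every $0<D<1/2$. This paper shows that feedback yields an exact deterministic duality, and identifies what limits it.

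The answer is complete when distortion and information are traded at a fixed slope $\sigma$. The covering problem then asks that every input sequence have *at least one* reproduction with
$$\text{distortion}+\sigma\cdot\text{description length}\ \lesssim\ \delta n .$$
The packing problem asks, for arbitrary message priors and at all $n$ simultaneously, that every output sequence have *at most one* message satisfying the same inequality.

Three theorems are proved. In the first two, the distortion function is additive and finite-valued, and every input letter has a zero-distortion output.

- Theorem 1 gives the best $\delta$ in the fixed-slope packing problem. No symmetry is assumed. The covering constant is one term of the formula, and the other terms account for every failure of the duality.
- Theorem 2 returns to a fixed $D$. If some two inputs have no common zero-distortion output, then $C(D)=R(D)$ for all small $D>0$. For every metric, it gives the distortion at which $C(D)$ vanishes. For the Lee metric on $q$ letters, this is $2q/9$ to within $1/2$.
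- Theorem 3 treats the setting of [1], where inputs have one exact type and the distortion function is only permutation invariant. When $\mathcal X=\mathcal Y$ and the distortion constraint forces a small enough Hamming distance, a code which ignores the distortion function attains the covering rate.

The code behind Theorem 1 is roughly as follows. Messages carry weights, which are exponential in the distortion while small, vary slowly once large, and are capped at a level $\theta$. A message far enough beyond the cap is tested against all the others together. For the converse, the channel controls a weighted average of distortions and then, at a well-chosen time, attacks two messages. The two arguments lead to the same $\theta$. The appendix gives an intuitive account.

## 2. Literature survey

Shannon [2] found the zero-error capacity with feedback. When positive, it is the logarithm of a fractional covering number. This is the duality at $D=0$, which Theorem 2(a) extends to an interval of distortions.

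For binary Hamming distortion, Berlekamp [3] proved the volume bound, the threshold $1/3$ and a tangent-line bound, and Zigangirov [4] completed the matching achievability result. The upper bounds in Theorem 2 generalize Berlekamp's.

For $q$-ary Hamming distortion, Ahlswede, Deppe and Lebedev [5] found the rate for $D\ge 1/q$ and at a sequence of smaller levels. Ruzomberka, Jang, Love and Poor [6] report that the volume bound is attained at small $D$; this is the closest precedent for Theorem 3. Deppe, Lebedev, Maringer and Polyanskii [7] bound the rate of the Z-channel. Each of these works concerns a particular distortion function.

General channels were treated by Dumitriu and Spencer [8] and by Ahlswede, Cicalese and Deppe [9], with total distortion bounded independently of $n$. Dagan, Filmus, Kane and Moran [10] study binary search with lies under a prior. Wang, Budkuley, Bogdanov and Jaggi [11] characterize positivity of the rate for general adversarial channels without feedback. Recent work also treats norm-limited real noise [12] and error exponents of memoryless channels [13] with feedback.

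Several tools are borrowed:

- fixed-slope source coding [14] and the method of types [15];
- splitting messages by posterior weight, due to Horstein [16];
- confirming a leading message, as in Burnashev [17];
- capped exponential weights, as in Warmuth and Kuzmin [18];
- Blackwell's approachability argument [19];
- Ahlswede's use of feedback to resolve a short list [20].

## 3. Notation and definitions

Logarithms are natural. Outside Section 6, the distortion function is additive, with $d:\mathcal X\times\mathcal Y\to[0,\infty)$ and $\Delta=\max d>0$. Every additive distortion function is assumed to satisfy $\min_y d(x,y)=0$ for all $x$.

A *feedback code* sends the letter $f_t(m,y^{t-1})$ at time $t$ when the message is $m$. The *cost* of $m$ along $y^t$ is
$$c_m(t)=\sum_{i\le t}d\bigl(f_i(m,y^{i-1}),y_i\bigr).$$
Let $M_n(D)$ be the largest number of messages in a code such that, along every $y^n$, at most one message has $c_m(n)\le nD$. The symbol $C(D)$ denotes an arbitrary limit point of $n^{-1}\log M_n(D)$, so bounds on $C(D)$ apply to both the lower and the upper limit.

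Let $R_P(D)$ be the rate-distortion function of the distribution $P$. By the type covering lemma [15], the exponent of the number of balls needed to cover $\mathcal X^n$ is $R(D)=\max_P R_P(D)$. For $0<\sigma<\infty$, put
$$\kappa_P(\sigma)=\min_{D\ge0}\,[D+\sigma R_P(D)],\qquad \kappa(\sigma)=\max_P\kappa_P(\sigma).$$
The number $\kappa(\sigma)$ is the *covering constant*. Again by type covering, it is the least $\delta$ for which there are distributions $q_n$ on $\mathcal Y^n$ such that every $x^n$ has a $y^n$ with
$$d^n(x^n,y^n)+\sigma\log(1/q_n(y^n))\le\delta n+o(n).$$

Define
$$d_\sigma(P,y)=-\sigma\log\sum_xP(x)e^{-d(x,y)/\sigma},\qquad d_\infty(P,y)=\sum_xP(x)d(x,y).$$
The parametric form of the rate-distortion function is
$$\kappa_P(\sigma)=\min_Q\Bigl[-\sigma\sum_xP(x)\log\sum_yQ(y)e^{-d(x,y)/\sigma}\Bigr].$$
The minimax theorem and the convexity of each $R_P$ therefore give
$$\kappa(\sigma)=\max_P\min_y d_\sigma(P,y)\le\sigma\log|\mathcal X|,\qquad R(D)=\sup_{\sigma>0}\frac{\kappa(\sigma)-D}{\sigma}.\tag{1}$$

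Given positive prior probabilities $p_m$ on a finite message set, the *score* of $m$ is
$$s_m(t)=c_m(t)+\sigma\log(1/p_m).$$
Call $\delta$ *achievable* if there is a constant $K$ such that, for every finite message set and every prior, some feedback code has the following property:
$$\text{for all }t\text{ and }y^t,\text{ at most one }m\text{ has }s_m(t)<\delta t-K.\tag{2}$$
Thus the minimum-score decoder is correct whenever the score of the true message is below $\delta t-K$. The *packing constant* $\delta(\sigma)$ is the supremum of the achievable $\delta$.

It remains to define the single-letter quantities. For $0\le\theta\le1$, let
$$h(\theta)=\max_{x,x'}\min_y\,[\theta d(x,y)+(1-\theta)d(x',y)].$$
This function is Lipschitz, $h(0)=0$, and $h(\theta)=h(1-\theta)$. For a probability vector $\pi=(\pi_0,\pi_1,\dots,\pi_k)$ and $0<\sigma\le\infty$, let
$$g_\sigma(\pi)=\max_{P,\,x_1,\dots,x_k}\ \min_y\Bigl[\pi_0\,d_\sigma(P,y)+\sum_{j=1}^k\pi_j\,d(x_j,y)\Bigr].$$
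Finally, put
$$G_\sigma(\theta)=\inf\{g_\sigma(\pi):k\ge0,\ \pi_1,\dots,\pi_k\le\theta\},$$
$$\varphi(\sigma)=\sup_{0<\theta\le1/2}\min\{h(\theta),G_\sigma(\theta)\}.\tag{3}$$
There is no cap on $\pi_0$. Merging two of $\pi_1,\dots,\pi_k$ cannot increase $g_\sigma$, so $k\le1+2/\theta$ suffices. By (1), the term $k=0$ equals $\kappa(\sigma)$. Hence $\varphi(\sigma)\le\kappa(\sigma)$.

## 4. Deterministic covering-packing duality at a fixed slope

**Theorem 1.** *For every additive distortion function as in Section 3 and every $0<\sigma<\infty$,*
$$\delta(\sigma)=\varphi(\sigma).$$
*In particular, the packing and covering constants agree exactly when $\varphi(\sigma)=\kappa(\sigma)$.*

**Proof.** A code is constructed first, and then a strategy for the channel.

*Weights:* Fix $0<\theta\le1/2$ and $0<\eta<\min\{\theta,1/\sigma,1/\Delta\}$. Put $B=\theta/\eta^2$ and
$$f(u)=\begin{cases}\eta e^{u/\sigma},&u\le0,\\ \min\{\theta,\eta+\eta^2u\},&u\ge0,\end{cases}\qquad F(u)=\int_{-\infty}^uf(v)\,dv .$$
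Then $f=\theta$ on $[B,\infty)$. Since $0\le(\log f)'\le1/\sigma$ almost everywhere, integration gives, for $v$ of either sign,
$$F(u+v)-F(u)\le\sigma f(u)(e^{v/\sigma}-1).\tag{4}$$
Since $f$ is $\eta^2$-Lipschitz on $[0,\infty)$,
$$F(u+v)-F(u)\le f(u)v+\eta^2\Delta^2/2\qquad(u>\Delta,\ |v|\le\Delta).\tag{5}$$

Add $\lceil2/\theta\rceil$ dummy messages with initial score $0$, and treat them like the others. Define the potential
$$\Psi=\max_{\mu\in\mathbb R}\Bigl[\mu-\sum_mF(\mu-s_m)\Bigr].$$
The bracket is concave in $\mu$. Its maximizers are the solutions of $\sum_mf(\mu-s_m)=1$, and the dummies ensure that a solution exists. The code maintains one such $\mu$. Write $u_m=\mu-s_m$, and call $f(u_m)$ the weight of $m$.

Initially, the trial value $\mu=0$ gives
$$\Psi\ge-K_0,\qquad K_0=\sigma\eta(1+\lceil2/\theta\rceil).$$
The dummies also force $f(\mu)\le\theta/2$. All scores are nonnegative, so initially every $u_m<B$.

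*Encoding:* The scores are known from the feedback. One of two rules assigns the next letters.

- *Confirmation,* used if $\max_mu_m\ge B+\Delta$. Let $x,x'$ attain $h(\theta)$. One message with the largest $u_m$ is assigned $x$, and all others are assigned $x'$.
- *Splitting,* used otherwise. Call $m$ heavy if $u_m>\Delta$, and light otherwise. Let $\pi_1,\dots,\pi_k$ be the heavy weights and $\pi_0$ the total light weight. Let $P,x_1,\dots,x_k$ attain $g_\sigma(\pi)$. The $j$th heavy message is assigned $x_j$. The light messages are assigned greedily, so that each letter $x$ receives light weight at most $\pi_0P(x)+2\eta$.

The greedy assignment is possible because each light weight is at most $2\eta$. Each heavy weight lies in $[\eta,\theta]$, so $k\le1/\eta$.

*Calculation for a confirmation step:* After the output $y$, increase $\mu$ by $d(x',y)$. The leading $u_m$ changes by $d(x',y)-d(x,y)$ and remains at least $B$. Every other $u_m$ is unchanged. The weights therefore still sum to one, and $\Psi$ increases by exactly
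$$\theta d(x,y)+(1-\theta)d(x',y)\ge h(\theta).$$

*Calculation for a splitting step:* Put $w=d_\sigma(P,y)\in[0,\Delta]$, and bound the new potential from below using the trial value $\mu+w$. For a message assigned $x$, the argument of $F$ changes by $w-d(x,y)$. By (4), the light messages increase $\sum F$ by at most
$$\sigma\Bigl[e^{w/\sigma}\sum_x(\pi_0P(x)+2\eta)e^{-d(x,y)/\sigma}-\pi_0\Bigr]\le2\sigma|\mathcal X|\eta e^{\Delta/\sigma}.$$
By (5), the heavy messages increase it by at most
$$\sum_{j\ge1}\pi_j(w-d(x_j,y))+\eta\Delta^2/2.$$
With $\epsilon=\eta(2\sigma|\mathcal X|e^{\Delta/\sigma}+\Delta^2/2)$, the potential thus increases by at least
$$\pi_0w+\sum_{j\ge1}\pi_jd(x_j,y)-\epsilon\ \ge\ G_\sigma(\theta)-\epsilon .$$
Each score has increased by an amount in $[0,\Delta]$. By monotonicity of $f$, the new maximizer can be chosen in $[\mu,\mu+\Delta]$. With this choice, every $u_m<B+2\Delta$ after the step.

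*Error analysis:* At all times, at most one message has $u_m\ge B+2\Delta$. Indeed, none does initially or after a splitting step, and a confirmation step changes only the largest $u_m$.

Since $F\ge0$, one has $\mu\ge\Psi$. All messages but one therefore satisfy
$$s_m(t)\ge t\bigl(\min\{h(\theta),G_\sigma(\theta)\}-\epsilon\bigr)-K_0-B-2\Delta .$$
The constants do not depend on the prior. Letting $\eta\to0$ and optimizing over $\theta$ proves $\delta(\sigma)\ge\varphi(\sigma)$.

*Steering:* The converse uses two tools. The first is Blackwell's argument. Let $v_1,v_2,\ldots\in\mathbb R^2$ have norm at most $V$. Let $z_i$ be the coordinatewise positive part of $v_1+\dots+v_i$, with $z_0=0$. If $\langle z_{i-1},v_i\rangle\le0$ for all $i$, then
$$\|z_i\|^2\le\|z_{i-1}+v_i\|^2\le\|z_{i-1}\|^2+V^2.$$
So both coordinates of $v_1+\dots+v_i$ are at most $V\sqrt i$.

*Thinning:* Fix $\pi$ and a block-length $\ell$, and put $\beta=|\mathcal X||\mathcal Y|\log(\ell+1)$. Take a nonempty set $S$ of messages and $k$ further messages. From any history, the channel can choose the next $\ell$ outputs and a nonempty $S'\subseteq S$ such that
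$$\pi_0\Bigl(\tilde c_0+\sigma\log\frac{|S|}{|S'|}\Bigr)+\sum_{j\ge1}\pi_j\tilde c_j\le\ell g_\sigma(\pi)+\sigma\beta,\qquad\log\frac{|S|}{|S'|}\le\frac{\ell\Delta}\sigma+\beta.\tag{6}$$
Here $\tilde c$ denotes cost incurred within the block, and all members of $S'$ incur the same cost $\tilde c_0$.

To see this, follow $Z=|S|^{-1}\sum_{m\in S}e^{-\tilde c_m/\sigma}$ through the block. Let $P$ be the distribution of the next inputs of $S$ under weights proportional to $e^{-\tilde c_m/\sigma}$. The output $y$ increases $-\sigma\log Z$ by $d_\sigma(P,y)$. Choosing a minimizing $y$ at each step gives
$$-\pi_0\sigma\log Z+\sum_{j\ge1}\pi_j\tilde c_j\le\ell g_\sigma(\pi).$$
Block costs take at most $e^\beta$ values. Some class $S'$ of equal cost therefore has $(|S'|/|S|)e^{-\tilde c_0/\sigma}\ge e^{-\beta}Z$. Together with $Z\ge e^{-\ell\Delta/\sigma}$, this proves (6).

*Choice of weights for the converse:* Suppose that $\delta>\varphi(\sigma)$ is achievable with constant $K$. Fix $\delta'\in(\varphi(\sigma),\delta)$.

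Suppose first that $h<\delta'$ on $[0,1/2]$, and hence on $[0,1]$. For two messages with current inputs $x_1,x_2$, steer
$$v=\bigl(d(x_1,y)-\delta',\ d(x_2,y)-\delta'\bigr).$$
The definition of $h$ supplies the required output at each step. Both costs stay below $\delta't+O(\sqrt t)$, which contradicts (2).

Otherwise, let $\theta_*\in(0,1/2]$ be the smallest solution of $h(\theta_*)=\delta'$. By (3), there is a $\pi$ with $\pi_1,\dots,\pi_k\le\theta_*$ and $g_\sigma(\pi)<\delta'$. Put $L=\lceil1/\theta_*\rceil$.

One elementary fact is needed. If numbers $a_m$ are averaged with weights at most $\theta_*$, then the two smallest, $a_{(1)}\le a_{(2)}$, satisfy
$$\theta_*a_{(1)}+(1-\theta_*)a_{(2)}\le\text{the weighted average}.\tag{7}$$

*First phase of the attack:* Take $k$ messages of prior $1/(k+1)$ and a set $S$ of $N$ messages of prior $1/((k+1)N)$. Choose $\ell$ with $\ell g_\sigma(\pi)+\sigma\beta\le\ell\delta'$, and thin $S$ repeatedly. At the end of each block the members of $S$ have a common score $s_0$, and by (6),
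$$\pi_0(s_0-\sigma\log|S|)+\sum_{j\ge1}\pi_js_j\le\delta't+\sigma\log(k+1).$$
Put $\Lambda=\ell\Delta/\sigma+\beta$, and take $N>Le^\Lambda$. Stop at the first block end at which
$$\log|S|\le\log L+\Lambda+(\delta-\delta')t/(2\sigma).$$
Such a time exists because $|S|\le N$. Since $\log|S|$ falls by at most $\Lambda$ per block, at that time $|S|\ge L$, and the time tends to infinity with $N$.

Give $L$ members of $S$ the weight $\pi_0/L$ each, and give the $k$ other messages their weights $\pi_j$. Write $a_m=s_m-\delta t$. By (7), two messages have $a_1\le a_2$ and
$$\theta_*a_1+(1-\theta_*)a_2\le-A,$$
where
$$A=\tfrac12(\delta-\delta')t-\sigma\log((k+1)L)-\sigma\Lambda .$$
The number $A$ can be made arbitrarily large by the choice of $N$. It is held fixed from now on.

*Second phase of the attack:* For these two messages, steer
$$v=\bigl(\theta_*d(x_1,y)+(1-\theta_*)d(x_2,y)-\delta',\ \ d(x_2,y)-\delta'\bigr).$$
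This is possible because any convex combination of the coordinates puts some weight $\theta\le\theta_*$ on $d(x_1,y)$, and $h(\theta)\le\delta'$.

After $\tau$ further steps, each of $\theta_*a_1+(1-\theta_*)a_2$ and $a_2$ has increased by at most $V\sqrt\tau-(\delta-\delta')\tau$. This quantity is bounded above by a constant $K_1$ independent of $N$, and it tends to $-\infty$.

Stop when $a_2\le-A$ for the first time. If $\tau=0$, then also $a_1\le-A$. Otherwise $a_2\ge-A-\delta$, because $a_2$ falls by at most $\delta$ per step. It follows that
$$a_1\le-A+(K_1+\delta)/\theta_* .$$

*Conclusion:* For large $A$, both $a_1$ and $a_2$ are below $-K$. This contradicts (2), so $\delta(\sigma)\le\varphi(\sigma)$. ∎

## 5. Deterministic covering-packing duality at a fixed distortion

Put $D^*=\varphi(\infty)$. Let $\bar R$ be the lower convex envelope of $R$ and the point $(D^*,0)$:
$$\bar R(D)=\inf\{\alpha R(D'):0\le\alpha\le1,\ D'\ge0,\ \alpha D'+(1-\alpha)D^*\le D\}.$$

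**Theorem 2.** *Let $d$ be additive as in Section 3, and let $D>0$.*

*(a) One has*
$$\sup_{\sigma>0}\frac{\varphi(\sigma)-D}\sigma\le C(D)\le R(D).$$
*If some two inputs have no common zero-distortion output, then $\varphi(\sigma)=\kappa(\sigma)$ for all small $\sigma$, and $C(D)=R(D)$ for all small $D$. Otherwise $M_n(D)=1$.*

*(b) Suppose that $h$ is concave on $[0,1/2]$. Then $C(D)>0$ for $D<D^*$, and $M_n(D)$ is bounded in $n$ for $D>D^*$. Moreover, $C(D)\le\bar R(D)$.*

*(c) Suppose that $\mathcal X$ and $\mathcal Y$ are each partitioned into $q\ge3$ nonempty classes, and that $d(x,y)=\Delta$ whenever the class indices of $x$ and $y$ differ. Then $\varphi(\sigma)=\min\{\kappa(\sigma),\Delta/2\}$ and $D^*=\Delta/2$. If also $R=R_P$ for a single $P$, then $C(D)=\bar R(D)$ for every $D>0$.*

Every metric on $\mathcal X=\mathcal Y$ satisfies the hypothesis of (b), since the triangle inequality gives $h(\theta)=\theta\Delta$ on $[0,1/2]$. Thus, for every metric,
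$$D^*=\sup_{0<\theta\le1/2}\min\{\theta\Delta,\ G_\infty(\theta)\}.$$
In (c), the distortions within a class are otherwise unrestricted. The last hypothesis of (c) holds when the symmetries of $d$ are transitive on $\mathcal X$, because $\kappa_P$ is concave in $P$.

**Proof.** A grouping fact is used several times. Weights which are each at most $1/2$, and total at most $1$, can be merged into three groups of weight at most $1/2$, some possibly empty. To do so, merge the two smallest while more than three remain.

*Lower bound in (a):* Apply Theorem 1 with the uniform prior.

*Upper bound in (a):* The following statement will be proved.

(∗) Let $D'\ge0$ and $\epsilon>0$, and let $t$ be large. For every feedback code with $M$ messages, along some $y^t$ at least $Me^{-t(R(D')+\epsilon)}$ messages have cost at most $t(D'+\epsilon)$.

Start with $S$ equal to the whole message set, and work in blocks of length $\ell$. Steer
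$$v=\bigl(\tilde c_0-\ell D',\ \ \log(|S|/|S'|)-\ell R(D')-\beta\bigr).$$
Let $(z^{(1)},z^{(2)})$ be the current steering direction.

- If both coordinates are positive, use (6) with $k=0$ and $\sigma=z^{(2)}/z^{(1)}$, together with $\kappa(\sigma)\le D'+\sigma R(D')$.
- If $z^{(2)}=0$, answer the most popular input at zero cost at each step, and retain only the messages which sent it.
- If $z^{(1)}=0<z^{(2)}$, answer arbitrarily and retain the largest class of equal cost.

In each case the inner product is nonpositive. Also $\log(|S|/|S'|)\le\ell\log|\mathcal X|+\beta$, using (1) in the first case, so the vectors are bounded. Taking $\beta/\ell<\epsilon/2$ proves (∗); an incomplete last block adds only bounded cost. Applying (∗) with $D'\uparrow D$ gives $C(D)\le R(D)$.

*Equality in (a):* If every two inputs share a zero-distortion output, then the channel can keep any two messages at cost zero.

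Otherwise, let $x,x'$ share none, and let $d_{\min}$ be the least positive value of $d$. By (1), for all small $\sigma$,
$$\kappa(\sigma)\le d_{\min}/\max\{|\mathcal X|,3\}.$$
Take $\theta=1/2$, so that $h(\theta)\ge d_{\min}/2\ge\kappa(\sigma)$. Let $P^*$ attain the maximum in (1). Consider any $\pi$ allowed in $G_\sigma(1/2)$, and put $A=1-\pi_0$.

If $A\le1/|\mathcal X|$, choose $x_0$ with $P^*(x_0)\ge A$. Set every $x_j=x_0$ and $P=(P^*-A\mathbf 1_{x_0})/\pi_0$. The arithmetic-geometric mean inequality gives
$$A\,d(x_0,y)+\pi_0d_\sigma(P,y)\ge d_\sigma(P^*,y)\ge\kappa(\sigma).$$

If $A>1/|\mathcal X|$, divide $\pi_0,\dots,\pi_k$ into two groups, each of weight at least $1/\max\{|\mathcal X|,3\}$. When $\pi_0\ge1/2$, put $\pi_0$ alone. When $\pi_0<1/2$, put the largest of three groups alone. Assign $x$ to one group and $x'$ to the other, with $P$ a point mass. Again $g_\sigma(\pi)\ge\kappa(\sigma)$.

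Thus $\varphi=\kappa$ on some interval $(0,\sigma_0]$. Next, $\kappa(\sigma)/\sigma=-\log\lambda_\sigma$, where
$$\lambda_\sigma=\min_P\max_y\sum_xP(x)e^{-d(x,y)/\sigma}.$$
As $\sigma\downarrow0$, this decreases to $\lambda_0=\min_P\max_yP\{x:d(x,y)=0\}\le1/2$. Moreover,
$$\lambda_\sigma\ge\lambda_0+e^{-\Delta/\sigma}(1-\lambda_0)>\lambda_0.$$
So some $\sigma_1<\sigma_0$ has $\kappa(\sigma_1)/\sigma_1>\kappa(\sigma_0)/\sigma_0$. For small $D$, the supremum in (1) may therefore be restricted to $\sigma\le\sigma_0$, and the two bounds in (a) meet.

*The threshold in (b):* Jensen's inequality and Hoeffding's lemma give $0\le d_\infty-d_\sigma\le\Delta^2/(8\sigma)$. Hence $\varphi(\sigma)\to D^*$ as $\sigma\to\infty$, and (a) gives $C(D)>0$ for $D<D^*$.

Now let $D>\delta'>D^*$. If $h<\delta'$ everywhere, steering defeats any two messages, as before. Otherwise choose $\theta_*,\pi,L$ as in the proof of Theorem 1, with $\sigma=\infty$.

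Take any $k+L$ messages, with weights $\pi_1,\dots,\pi_k$ and $L$ weights $\pi_0/L$. Since $g_\infty(\pi)<\delta'$, the channel can hold their weighted cost to at most $\delta't$ at all times. By (7), the two smallest of their costs satisfy
$$\theta_*c_{(1)}+(1-\theta_*)c_{(2)}\le\delta't.\tag{8}$$
Let $\zeta\ge0$ be the left derivative of $h$ at $\theta_*$. Concavity on $[0,1/2]$ and symmetry give
$$h(\theta)\le\delta'+\zeta(\theta-\theta_*)\qquad(0\le\theta\le1).\tag{9}$$

Stop at the first $t\le n$ at which the gap $\gamma=c_{(2)}-c_{(1)}$ is at least $\zeta(n-t)$. The gap changes by at most $\Delta$ per step, so $\gamma=\zeta(n-t)+O(1)$. By (8),
$$c_{(1)}\le\delta't-(1-\theta_*)\gamma,\qquad c_{(2)}\le\delta't+\theta_*\gamma .$$
For these two messages and the remaining $n-t$ steps, (9) allows the channel to steer
$$v=\bigl(d(x_1,y)-\delta'-(1-\theta_*)\zeta,\ \ d(x_2,y)-\delta'+\theta_*\zeta\bigr).$$
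The terms in $\gamma$ and $\zeta$ cancel, and both final costs are at most $\delta'n+O(\sqrt n)$. Thus $M_n(D)<k+L$ for large $n$.

*The envelope in (b):* Suppose that $\alpha D'+(1-\alpha)D^*<D$ and that the rate exceeds $\alpha R(D')$. Apply (∗) to the first $\lfloor\alpha n\rfloor$ steps. For small $\epsilon$, this leaves an unbounded number of messages of cost at most $\alpha n(D'+\epsilon)$. The attack just described, applied to the remaining steps, keeps two of them within total cost $nD$. Since $\bar R$ is convex, and hence continuous for $D>0$, it follows that $C\le\bar R$.

*Calculation for (c):* Here $h(\theta)=\theta\Delta$ on $[0,1/2]$, so $\varphi(\sigma)\le\delta:=\min\{\kappa(\sigma),\Delta/2\}$. It suffices to show that $G_\sigma(1/2)\ge\delta$.

Let $p_i$ be the $P^*$-probability of class $i$. Given $\pi$, put $A=1-\pi_0$, merge $\pi_1,\dots,\pi_k$ into three groups, and place these in distinct classes. Averaging over placements shows that the class loads $a_i\le1/2$ can be made to satisfy $\sum_ip_ia_i\le A/q\le A/2$. For $y$ in class $i$, the groups contribute at least $(A-a_i)\Delta$. This settles the case $\pi_0=0$.

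For $\pi_0>0$, put
$$z=e^{-\Delta/\sigma},\quad\lambda=e^{-\delta/\sigma},\quad u_i=\frac{(A-a_i)\Delta-A\delta}{\sigma\pi_0},\quad t_i=\frac{\lambda e^{u_i}-z}{\lambda-z}.$$
Then $t_i\ge0$, because $(1-a_i)\Delta\ge\delta$. Also $\sum_ip_iu_i\ge0$, so Jensen's inequality gives $\sum_ip_it_i\ge1$.

Let $P$ be proportional to $t_iP^*$ on class $i$. For $y$ in class $i$,
$$\sum_xP(x)e^{-d(x,y)/\sigma}\le z+t_i\sum_xP^*(x)\bigl(e^{-d(x,y)/\sigma}-z\bigr)\le z+t_i(\lambda-z)=\lambda e^{u_i}.$$
Therefore $\pi_0d_\sigma(P,y)+(A-a_i)\Delta\ge\delta$, as required.

Spreading $P$ equally over the classes shows that $\lim_{\sigma\to\infty}\kappa(\sigma)\ge2\Delta/3$. Hence $D^*=\Delta/2$.

Finally, if $R=R_P$, then $\kappa(\sigma)=\min_D[D+\sigma R(D)]$. It follows that $\inf_D[D+\sigma\bar R(D)]=\varphi(\sigma)$. By convex duality, the lower bound in (a) equals $\bar R(D)$. ∎

*Example: the Lee metric on $\mathbb Z_q$.* Here
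$$2q/9-1/2\le D^*\le2q/9 .$$

For the upper bound, any three points on a circle of length $q$ have two adjacent arcs of total length at most $2q/3$. Three equal weights therefore give $G_\infty(\theta)\le2q/9$ for $\theta\ge1/3$. For $\theta<1/3$, one has $h(\theta)\le q/6$.

For the lower bound, take $\theta=1/2$. At $\sigma=\infty$ the weight $\pi_0$ may be divided, so all weights can be merged into three groups $w_i\le1/2$. Place these on the real circle, with the arc opposite point $i$ of length $(q/2)(1-t_i)$, where $t$ is a probability vector.

The weighted distance is concave on each arc, so it is least at one of the three points. By the minimax theorem, the best $t$ gives
$$\frac q2\min_\nu\max_i\bigl[\tfrac12-(1-2w_i)(\tfrac12-\nu_i)\bigr],$$
where $\nu$ ranges over distributions on the three points. The numbers $1-2w_i$ sum to $1$, and the numbers $\frac12-\nu_i$ sum to $\frac12$. By the arithmetic-geometric mean inequality, the three products cannot all exceed $1/18$. The value is thus at least $2q/9$.

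Rounding the points to integers loses at most $1/2$, and $h(1/2)\ge(q-1)/4\ge2q/9-1/2$.

## 6. Deterministic covering-packing duality for the uniform $X$ source

Let $P$ be a rational distribution on $\mathcal X$, with $|\mathcal X|\ge2$ and $p=\min_xP(x)>0$. Let $\mathcal U^n$ be its type class, and consider only those $n$ for which it is nonempty.

Let $d^n$ be permutation invariant, so that it depends only on the joint type. No continuity, and no relation between different $n$, is assumed. Call a joint type $Q$ *admissible* if its first marginal is $P$ and its distortion is at most $nD$. Assume that one exists, and let $r_n$ be the least mutual information $I(Q)$ of an admissible type.

Let $N_n^U$ be the least number of balls of radius $nD$ which cover $\mathcal U^n$. Type covering [15] gives
$$\log N_n^U=nr_n+O(\log n).$$
Let $M_n^U$ be the largest size of a zero-error feedback code at distortion $nD$ whose input lies in $\mathcal U^n$ for every message and every output sequence.

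**Theorem 3.** *Always $\log M_n^U\le\log N_n^U+O(\log n)$. Moreover,*
$$\log M_n^U=\log N_n^U+o(n)$$
*in each of the following cases.*

*(a) $\mathcal X=\mathcal Y$, and every admissible type has $Q\{x\ne y\}\le\eta_P:=\frac12p^{2+4/p}$.*

*(b) $d$ is additive as in Section 3, $D>0$, and for some $\sigma>0$,*
$$D+\sigma R_P(D)=\kappa_P(\sigma)\le D_\times:=\tfrac12\sum_{x,x'}P(x)P(x')\min_y\,[d(x,y)+d(x',y)].$$

*Given its rate and its margin below $r_n$, the encoder does not depend on the distortion function.*

**Proof.** *Counting:* Fix an admissible $Q$ and a message. For each $x$, choose a word of length $nP(x)$ and type $Q(\cdot|x)$. Let the channel answer successive occurrences of $x$ with successive letters of that word.

Different choices give different outputs, each of joint type $Q$ with the resulting input. There are $e^{nH_Q(Y|X)-O(\log n)}$ choices. Different messages give disjoint sets of outputs, all in one type class of size at most $e^{nH_Q(Y)}$. This proves the upper bound.

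*Codebook generation:* Fix $0<\epsilon<p/2$ and an integer $L>\epsilon^{-1}\log|\mathcal Y|$. Call two words *nearly independent* if their joint type is within $\epsilon$ of $P\times P$ in $\ell_1$ distance.

For large $\ell$, a uniform word of $\mathcal U^\ell$ is nearly independent of any given word of $\mathcal U^\ell$ with probability at least $1-1/(2L)$. Greedily choose pairwise nearly independent *reserved words* $v_1,\dots,v_L\in\mathcal U^\ell$. The set $\mathcal W\subseteq\mathcal U^\ell$ of words nearly independent of all of them contains at least half of $\mathcal U^\ell$.

Write $\hat I$ for empirical mutual information. For $W$ uniform on $\mathcal W$ and any $y\in\mathcal Y^\ell$, summing over joint types gives
$$\mathbb E\,e^{\ell\hat I(W;y)}\le2(\ell+1)^{|\mathcal X||\mathcal Y|+|\mathcal X|}\le e^{\epsilon\ell},$$
once $\ell$ is large enough. Fix such an $\ell$, and put $k=\lfloor n/\ell\rfloor$.

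For a rate $r>0$, give each of $\lfloor e^{nr}\rfloor$ messages independent uniform words $w_1(m),\dots,w_k(m)\in\mathcal W$. Say that $m$ is *listed* after block $i$ if
$$\sum_{j\le i}\ell\hat I(w_j(m);y_j)\ge n(r+2\epsilon),$$
where $y_j$ is the $j$th output block.

For a fixed output sequence, Markov's inequality shows that a message is ever listed with probability at most $e^{-n(r+\epsilon)}$. So $L$ or more messages are listed with probability at most $e^{-n\epsilon L}$. By a union bound over $\mathcal Y^n$, some codebook lists fewer than $L$ messages along every output sequence. Fix this codebook.

*Encoding:* Number the messages in the order in which they are listed, breaking ties by index. The feedback reveals this numbering. A message sends its words $w_i(m)$ until it is listed. In every later block it sends the reserved word bearing its number. The last $n-k\ell$ letters are a fixed word of type $P$. Every input thus lies in $\mathcal U^n$.

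*Error analysis:* Suppose that two messages are both within distortion $nD$ of $y^n$. Let $T$ be the end of the block after which the first of them is listed, or $k\ell$ if neither is. Then:

- up to time $T$, each has $\sum_j\ell\hat I\le n(r+2\epsilon)+\ell\log|\mathcal X|$;
- in each block from $T$ to $k\ell$, their inputs are nearly independent.

*Calculation for (a):* Put $\tau=k\ell-T$. The two inputs differ in at least $p\tau/2$ of these $\tau$ positions, since $1-\sum_xP(x)^2\ge p$. One of them therefore differs from the output in at least $p\tau/4$ of them.

Let $Q$ be the joint type of this entire input with $y^n$, and put $\imath(x,y)=\log(Q(x|y)/P(x))$. Then
$$nr_n\le nI(Q)=\sum_t\imath(x_t,y_t).$$
Always $\imath\le\log(1/p)$. Each output letter has $Q$-probability at least $p-\eta_P\ge p/2$. Hence, for $x\ne y$,
$$\imath(x,y)\le\log(2\eta_P/p^2)=-(4/p)\log(1/p).$$
The positions from $T$ to $k\ell$ thus contribute at most $0$ to the sum. By nonnegativity of relative entropy, each earlier block contributes at most its $\ell\hat I$. Therefore
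$$nr_n\le n(r+2\epsilon)+O(1).$$
This is impossible for $r=r_n-3\epsilon$ and large $n$. If $r_n\le3\epsilon$, a single message suffices.

*Calculation for (b):* In each block before $T$, the cost of either message is at least $\ell\kappa_P(\sigma)-\sigma\ell\hat I$. In each later block, the mean of the two costs is at least $\ell(D_\times-\epsilon\Delta)$. Since $\kappa_P(\sigma)\le D_\times$,
$$nD\ge n\bigl(\kappa_P(\sigma)-\epsilon\Delta-\sigma(r+2\epsilon)\bigr)-O(1).$$
This is impossible for $r<R_P(D)-\epsilon(2+\Delta/\sigma)$ and large $n$. Here $r_n\to R_P(D)$.

In both cases, letting $\epsilon\to0$ completes the proof. ∎

## 7. Discussion and recapitulation

Deterministic codes and channel strategies were constructed from one family of single-letter games. At a fixed slope they match for every additive distortion function of Section 3. The covering constant is the value of the game with $k=0$. The duality holds exactly when the remaining terms of (3) do not lower this value.

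Theorem 3 also gives a zero-error form of the operational view in [1]. Under its hypotheses, consider a causal system which delivers every sequence of $\mathcal U^n$ within distortion $D$, and whose reproduction is fed back. Such a system carries $nr_n-o(n)$ nats without error or shared randomness. Conversely, $nr_n+O(\log n)$ error-free nats suffice to deliver every such sequence, with block delay. Compared with [1], the additional assumptions are causality, feedback, and a distortion guarantee for every input rather than for most inputs.

Three matters are not settled here. The curve $C(D)$ is not determined at all levels for a general distortion function; the converse of Theorem 1 uses non-uniform priors and a stopping time of the channel's choosing. When $h$ is not concave on $[0,1/2]$, $D^*$ is proved only to be a lower bound on the positivity threshold. Finally, additive distortion functions taking the value $+\infty$ are not covered.

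## Appendix. Intuitive explanation of the formula

This appendix is informal and is not used in any proof.

While many messages are plausible, they behave like a fluid which the transmitter can pour into the input letters in any proportions $P$. Their combined score rises by $d_\sigma(P,y)$ per step. The best guaranteed rise is the covering constant. If messages always remained fluid, packing would always equal covering.

A message which has become very plausible cannot be poured, since it must be given a single letter. The weights $\pi_1,\dots,\pi_k$ describe such messages, and $\pi_0$ describes the remaining fluid. The number $G_\sigma(\theta)$ is the guaranteed rise in the most awkward mixture, when no single message counts for more than $\theta$.

Lowering $\theta$ removes awkward mixtures. It also gives less credit for refuting a false leader, and $h(\theta)$ measures the resulting progress during confirmation. Formula (3) chooses the best compromise. For binary Hamming distortion, the awkward mixture is three equal messages sharing two letters, which produces Berlekamp's $1/3$. On a large circle, the same three messages produce $2q/9$.
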